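\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\noindent {\bf\large A short proof of the comparison theorem for the law of large numbers in Banach spaces}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $\B$ be a real separable Banach space, and let $0<a_n\uparrow\infty$ and $b_n>0$ be such that $b_n/a_n$ is nondecreasing. Suppose that the weak (resp.\ strong) law of large numbers with norming $a_n$ holds for all symmetric i.i.d.\ $\B$-valued summands with $n\PP(\|X\|>a_n)\to0$ (resp.\ $\sum_n\PP(\|X\|>a_n)<\infty$). Li and Liang proved that the law with norming $b_n$, centered at truncated means, then holds for arbitrary i.i.d.\ summands exactly when the same tail condition holds for $b_n$, and they described the divergence that occurs otherwise. We prove both theorems in full by a single short argument. It rests on 1) one application of L\'evy's inequality, with the summands grouped by size, which compares the two normings for all $n$ at once, and 2) a centering step that needs only a one-dimensional variance bound. No interpolation of the normings, blocking, or Hoffmann-J{\o}rgensen inequality is required.

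\vskip 0.3cm

\noindent {\bf Running Head}: A short proof of a comparison theorem

\section{Introduction and the main results}

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space, and $\B$-valued random variables are Borel measurable. Given independent and identically distributed (i.i.d.) $\B$-valued random variables $\{X,X_n;~n\ge1\}$, write $S_n=X_1+\cdots+X_n$. The strong law of large numbers (SLLN) for such sums goes back to Mourier (1953) for the norming $n$, and to Azlarov and Volodin (1981) and de Acosta (1981) for the normings $n^{1/p}$, $0<p<2$. Whether a tail condition on $\|X\|$ suffices for the SLLN, or for the weak law (WLLN), depends on the geometry of $\B$. The next two results show this. They serve only as background; see Ledoux and Talagrand (1991, Chapter 9) for the two notions of type.

\vskip 0.3cm

\noindent {\bf Theorem A}.~(de Acosta (1981)). {\it For $1\le p<2$, the space $\B$ has Rademacher type $p$ if and only if $S_n/n^{1/p}\to0$ almost surely (a.s.) for every $X$ with $\EE\|X\|^p<\infty$ and $\EE X=0$.}

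\vskip 0.3cm

\noindent {\bf Theorem B}.~(Marcus and Woyczy\'nski (1979)). {\it For $1\le p<2$, the space $\B$ has stable type $p$ if and only if $S_n/n^{1/p}\to0$ in probability for every symmetric $X$ with $n\PP(\|X\|>n^{1/p})\to0$.}

\vskip 0.3cm

Li and Liang (2015) discovered that laws of this kind pass from one norming to another whenever the ratio of the new norming to the old one is nondecreasing. For the rest of the paper, $\{a_n;~n\ge1\}$ and $\{b_n;~n\ge1\}$ are sequences of positive numbers such that
\begin{equation}\label{ab}
\{a_n\}\ \mbox{and}\ \{b_n/a_n\}\ \mbox{are nondecreasing},\qquad \lim_{n\to\infty}a_n=\infty.
\end{equation}
In particular $b_n\uparrow\infty$. Put $\gamma_n=n\EE\left(XI\{\|X\|\le b_n\}\right)$. Our purpose is to give a short proof of the two main theorems of Li and Liang, which read as follows.

\begin{theorem}\label{weak}
{\rm (WLLN).} Assume \eqref{ab}, and assume that $S_n/a_n\to0$ in probability for every symmetric $\B$-valued $X$ with $n\PP(\|X\|>a_n)\to0$. Then the following hold for every $\B$-valued $X$.

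{\bf (i)}~~If $n\PP(\|X\|>b_n)\to0$, then $(S_n-\gamma_n)/b_n\to0$ in probability.

{\bf (ii)}~~Otherwise, $\limsup_{n\to\infty}\PP(\|S_n-\gamma_n\|>\lambda b_n)>0$ for every $\lambda>0$.
\end{theorem}

\begin{theorem}\label{strong}
{\rm (SLLN).} Assume \eqref{ab}, and assume that $S_n/a_n\to0$ a.s.\ for every symmetric $\B$-valued $X$ with $\sum_{n}\PP(\|X\|>a_n)<\infty$. Then the following hold for every $\B$-valued $X$.

{\bf (i)}~~If $\sum_{n}\PP(\|X\|>b_n)<\infty$, then $(S_n-\gamma_n)/b_n\to0$ a.s.

{\bf (ii)}~~Otherwise, $\limsup_{n\to\infty}\|S_n-\gamma_n\|/b_n=\infty$ a.s.
\end{theorem}

\begin{remark}
Li and Liang (2015) state each hypothesis as an equivalence; only the implication retained above is needed. As they observe, Theorems B and A supply the hypotheses for $a_n=n^{1/p}$, $1\le p<2$, in spaces of stable type $p$ and of Rademacher type $p$, respectively. On the real line this leads to the SLLN of Feller (1946).
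\end{remark}

The only other proofs known to us are those of Li and Liang (2015) and their later versions in Li, Liang, and Rosalsky (2017b, 2017c), which follow the same plan. The normings are interpolated by continuous functions, and these define a radial rescaling of the summands. A conditional use of the contraction principle of Kahane (1968), followed by removal of a truncation, compares the original and rescaled sums for one $n$ at a time. The SLLN then requires a decomposition into blocks, a series criterion for the block sums, and the Toeplitz lemma. The centering comes from a separate symmetrization theorem (see also Li, Liang, and Rosalsky (2017a)), which Li and Liang derive from the moment inequality of Hoffmann-J{\o}rgensen (1974).

We keep two of their ideas: rescaling the summands radially, and obtaining part (ii) by applying the convergence statement to a multiple of the symmetrized variable. The simplification comes from two observations.

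1) The factor by which a summand is rescaled depends monotonically on its norm, and not on $n$. If the summands are grouped by size, one application of L\'evy's inequality therefore compares the \emph{suprema} of the two normed sums over any set of indices. Blocking becomes unnecessary, and the WLLN and the SLLN have the same proof.

2) Once the symmetric case is known, it can be applied to the one-dimensional variable $\pm\|X\|$. This bounds the truncated second moment of $\|X\|$, and Chebyshev's inequality then identifies the centering. No moment of the norm of a vector-valued sum has to be estimated.

Sections 2 and 3 carry out these two steps, and Section 4 deduces Theorems \ref{weak} and \ref{strong}. Besides elementary probability and the Hahn--Banach theorem, we use only L\'evy's inequalities, whose proof is recalled.

\section{A maximal comparison inequality for symmetric $\B$-valued random variables}

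We need L\'evy's inequalities for sign-invariant summands that need not be independent. The statement and its proof are classical; see Ledoux and Talagrand (1991, Proposition 2.3).

\begin{lemma}\label{levy}
Let $Z_1,\dots,Z_K$ be random variables in a separable Banach space such that $(\pm Z_1,\dots,\pm Z_K)$ has the same distribution for all choices of signs. Put $U=Z_1+\cdots+Z_K$. Let either $U_k=Z_1+\cdots+Z_k$ for all $k$, or $U_k=Z_k$ for all $k$. Then
\[
\PP\Big(\max_{k\le K}\|U_k\|>t\Big)\le2\PP(\|U\|>t),\qquad t>0.
\]
\end{lemma}

\noindent{\it Proof}~~Let $A_k$ be the event that $k$ is the first index with $\|U_k\|>t$. On $A_k$, at least one of $U$ and $2U_k-U$ has norm greater than $t$. Changing the signs of the $Z_j$ that do not occur in $U_k$ preserves $A_k$ and exchanges these two vectors. So $\PP(A_k)\le2\PP(A_k\cap\{\|U\|>t\})$. Now sum over $k$.~$\Box$

\vskip 0.3cm

Put $c_0=0$ and $c_k=b_k/a_k$, $k\ge1$. Define the \emph{level} $\nu(x)$ of $x\in\B$ and the rescaled vector $h(x)$ by
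\[
\nu(x)=\min\{k\ge1:\ \|x\|\le b_k\},\qquad h(x)=x/c_{\nu(x)}.
\]
The map $h$ is Borel and odd. Since $\|h(x)\|\le a_{\nu(x)}$,
\begin{equation}\label{h}
\|x\|\le b_n\quad\mbox{implies}\quad\|h(x)\|\le a_n.
\end{equation}
For any sequence $\{X_n;~n\ge1\}$ of $\B$-valued random variables we write
\[
S_n=\sum_{i=1}^nX_i,\qquad T_n=\sum_{i=1}^nh(X_i),\qquad M_n=\max_{i\le n}\|X_i\|.
\]

\begin{theorem}\label{comp}
Assume \eqref{ab}, and let $X_1,X_2,\dots$ be independent and symmetric. For every nonempty set $J$ of positive integers and every $t>0$,
\begin{align}
\PP\left(\sup_{n\in J}\frac{\|S_n\|}{b_n}>t\right)
&\le2\PP\left(\sup_{n\in J}\frac{\|T_n\|}{a_n}>t\right)+\PP\left(\sup_{n\in J}\frac{M_n}{b_n}>1\right),\label{upper}\\
\PP\left(\sup_{n\in J}\frac{M_n}{b_n}>t\right)
&\le2\PP\left(\sup_{n\in J}\frac{\|S_n\|}{b_n}>t\right).\label{lower}
\end{align}
\end{theorem}

\noindent{\it Proof}~~By monotone convergence we may take $J$ finite. Let $K=\max J$, and give $\B^J$ the maximum norm. For $1\le k\le K$ put
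\[
T_{n,k}=\sum_{i=1}^nh(X_i)I\{\nu(X_i)\ge k\},\qquad W_k=\left(T_{n,k}/a_n\right)_{n\in J}\in\B^J.
\]
Let $n\in J$ and suppose that $M_n\le b_n$. Then $\nu(X_i)\le n$ for $i\le n$, so
\[
S_n=\sum_{i=1}^nc_{\nu(X_i)}h(X_i)=\sum_{k=1}^n(c_k-c_{k-1})T_{n,k}.
\]
The weights $c_k-c_{k-1}$ are nonnegative and add up to $b_n/a_n$. Hence, for $n\in J$,
\begin{equation}\label{abel}
\|S_n\|/b_n\le\max_{k\le K}\|W_k\|\quad\mbox{on}\ \{M_n\le b_n\}.
\end{equation}

The vectors
\[
W_K,\quad W_{K-1}-W_K,\quad\dots,\quad W_1-W_2
\]
collect the summands of level at least $K$, of level $K-1$, \dots, of level $1$, respectively. Replacing $X_i$ by $-X_i$ whenever $\nu(X_i)$ lies in a prescribed set preserves the joint distribution of the $X_i$, because they are independent and symmetric and $\nu(-x)=\nu(x)$. Every change of signs of the $K$ displayed vectors arises from such a replacement. Their partial sums are $W_K,\dots,W_1$, so Lemma \ref{levy} gives
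\[
\PP\Big(\max_{k\le K}\|W_k\|>t\Big)\le2\PP(\|W_1\|>t).
\]
Since $W_1=(T_n/a_n)_{n\in J}$, this and \eqref{abel} prove \eqref{upper}.

Inequality \eqref{lower} is the second case of Lemma \ref{levy} for the independent symmetric vectors $Z_i=\left(X_iI\{i\le n\}/b_n\right)_{n\in J}$, $1\le i\le K$.~$\Box$

\begin{remark}
Summation by parts followed by L\'evy's inequality is the classical way to prove the contraction principle for tails; see Ledoux and Talagrand (1991, Theorem 4.4). The point here is to sum over the levels $k$, whose order is the same for every $n$. For $J=\{n\}$, \eqref{upper} yields the inequality in Theorem 2.1(ii) of Li and Liang (2015), with $h$ in place of their rescaling and with $2$ in place of $4$.
\end{remark}

\section{A centering procedure for the law of large numbers}

From now on $\{X,X_n;~n\ge1\}$ is i.i.d. Let $\{X',X_n';~n\ge1\}$ be an independent copy, with partial sums $S_n'$, and let $\{R,R_n;~n\ge1\}$ be independent uniform random signs, independent of both sequences. All our statements concern distributions, so the probability space may be enlarged to carry these variables.

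The next proof joins two standard devices. One is the bound for a truncated second moment by a characteristic function (see Lo\`eve (1977)). The other is the symmetrization argument of Vapnik and Chervonenkis (1971) (see Pollard (1984, Section II.3)).

\begin{theorem}\label{center}
Let $0<b_n\uparrow\infty$, and suppose that
\begin{equation}\label{scalar}
\frac1{b_n}\sum_{i=1}^nR_i\|X_i\|\to0\quad\mbox{in probability}.
\end{equation}
Then for each $\epsilon>0$ there is an $n_0$ such that, for every nonempty $J\subseteq\{n_0,n_0+1,\dots\}$,
\begin{equation}\label{desym}
\PP\left(\sup_{n\in J}\frac{\|S_n-\gamma_n\|}{b_n}>2\epsilon\right)
\le2\PP\left(\sup_{n\in J}\frac{\|S_n-S_n'\|}{b_n}>\epsilon\right).
\end{equation}
\end{theorem}

\noindent{\it Proof}~~By \eqref{scalar} and Lemma \ref{levy}, $\PP(M_n>b_n)\to0$. Put $\delta_n=\EE\left(1-\cos(\|X\|/b_n)\right)$, so that $0\le\delta_n\to0$. Evaluating the characteristic functions in \eqref{scalar} at $1$ gives $(1-\delta_n)^n\to1$. Since $(1-\delta_n)^n\le e^{-n\delta_n}$ for large $n$, we get $n\delta_n\to0$.

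Let $f\in\B^*$ with $\|f\|\le1$. As $u^2\le3(1-\cos u)$ on $[0,1]$, the variable $f(X)I\{\|X\|\le b_n\}$ has second moment at most $3b_n^2\delta_n$. Its mean is $f(\gamma_n)/n$. On $\{M_n\le b_n\}$ we have $f(S_n)=\sum_{i\le n}f(X_i)I\{\|X_i\|\le b_n\}$, so Chebyshev's inequality gives
\begin{equation}\label{cheb}
\PP\big(f(S_n-\gamma_n)>\epsilon b_n\big)\le\PP(M_n>b_n)+\frac{3n\delta_n}{\epsilon^2}\le\frac12,\qquad n\ge n_0,
\end{equation}
where $n_0$ does not depend on $f$.

Now fix values of $X_1,X_2,\dots$ for which the event on the left of \eqref{desym} occurs. By the Hahn--Banach theorem there are $n\in J$ and $f\in\B^*$ with $\|f\|\le1$ and $f(S_n-\gamma_n)>2\epsilon b_n$. By \eqref{cheb}, with probability at least $1/2$ the independent copy satisfies $f(S_n'-\gamma_n)\le\epsilon b_n$, and then $\|S_n-S_n'\|>\epsilon b_n$. Thus the corresponding section of the event on the right of \eqref{desym} has probability at least $1/2$. Fubini's theorem gives \eqref{desym}.~$\Box$

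\section{Proofs of Theorems \ref{weak} and \ref{strong}}

We prove the two theorems together. In the \emph{weak case} we assume the hypotheses of Theorem \ref{weak}, and in the \emph{strong case} those of Theorem \ref{strong}. The notation is to be read as follows.
\[
\begin{array}{l|l|l}
&\mbox{weak case}&\mbox{strong case}\\ \hline
J_m&\{m\}&\{m,m+1,\dots\}\\
X\in\D&n\PP(\|X\|>b_n)\to0&\sum_n\PP(\|X\|>b_n)<\infty\\
\xi_n\to0&\mbox{in probability}&\mbox{almost surely}
\end{array}
\]
Call a sequence of events $E_n$ \emph{negligible} if $\PP\big(\bigcup_{n\in J_m}E_n\big)\to0$ as $m\to\infty$. This means $\PP(E_n)\to0$ in the weak case and $\PP(E_n\mbox{ infinitely often})=0$ in the strong case. In both cases, random vectors $\xi_n$ tend to $0$ exactly when $\{\|\xi_n\|>\epsilon\}$ is negligible for every $\epsilon>0$.

\begin{lemma}\label{max}
$X\in\D$ if and only if $\{M_n>b_n\}$ is negligible.
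\end{lemma}

\noindent{\it Proof}~~In the weak case, use $1-e^{-np_n}\le\PP(M_n>b_n)\le np_n$, where $p_n=\PP(\|X\|>b_n)$. In the strong case, since $b_n\uparrow\infty$, we have $M_n\le b_n$ for all large $n$ if and only if $\|X_n\|\le b_n$ for all large $n$. Now apply the two Borel--Cantelli lemmas.~$\Box$

\begin{lemma}\label{sym}
Let $X$ be symmetric and let $\lambda>0$.

{\bf (i)}~~If $X\in\D$, then $S_n/b_n\to0$.

{\bf (ii)}~~If $\{\|S_n\|>\lambda b_n\}$ is negligible, then $X/\lambda\in\D$.
\end{lemma}

\noindent{\it Proof}~~(i) The variable $h(X)$ is symmetric, and $\PP(\|h(X)\|>a_n)\le\PP(\|X\|>b_n)$ by \eqref{h}. So $T_n/a_n\to0$ by hypothesis. Apply \eqref{upper} with $J=J_m$, and use Lemma \ref{max} for the last term.

(ii) By \eqref{lower} with $J=J_m$, the sequence $\{M_n>\lambda b_n\}$ is negligible. Apply Lemma \ref{max} to $X/\lambda$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorems \ref{weak} and \ref{strong}}~~The case $\B=\{0\}$ is trivial, so fix a unit vector $v\in\B$.

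(i) Let $X\in\D$. The symmetric variables $R\|X\|v$ and $(X-X')/2$ also belong to $\D$: the first has the same norm as $X$, and $\PP(\|X-X'\|>2b_n)\le2\PP(\|X\|>b_n)$. Lemma \ref{sym}(i) applied to the first gives \eqref{scalar}. Applied to the second, it gives $(S_n-S_n')/b_n\to0$. Taking $J=J_m$ in \eqref{desym} and letting $m\to\infty$, we obtain $(S_n-\gamma_n)/b_n\to0$.

(ii) Suppose that $\{\|S_n-\gamma_n\|>\lambda b_n\}$ is negligible for some $\lambda>0$. Then so is $\{\|S_n-S_n'\|>2\lambda b_n\}$. Parts (ii), (i), and again (ii) of Lemma \ref{sym} give, in turn,
\[
\frac{X-X'}{2\lambda}\in\D,\qquad\frac{S_n-S_n'}{b_n}\to0,\qquad2(X-X')\in\D.
\]
For large $n$ we have $\PP(\|X'\|\le b_n/2)\ge1/2$, and then by independence
\[
\PP(\|X\|>b_n)\le2\PP\big(\|X\|>b_n,\ \|X'\|\le b_n/2\big)\le2\PP\big(2\|X-X'\|>b_n\big).
\]
Hence $X\in\D$.

Consequently, if $X\notin\D$, there is no $\lambda>0$ for which $\{\|S_n-\gamma_n\|>\lambda b_n\}$ is negligible. In the weak case this is Theorem \ref{weak}(ii). In the strong case it shows that $L=\limsup_n\|S_n-\gamma_n\|/b_n$ satisfies $\PP(L\ge\lambda)>0$ for every $\lambda>0$. Since $b_n\to\infty$, each $\{L\ge\lambda\}$ is a tail event of $\{X_n;~n\ge1\}$, and so has probability one by Kolmogorov's zero--one law. Thus $L=\infty$ a.s., which is Theorem \ref{strong}(ii).~$\Box$

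\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Azlarov, T. A., Volodin, N. A.: Laws of large numbers for identically distributed Banach-space valued random variables. Theory Probab. Appl. {\bf 26}, 573--580 (1981).

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Hoffmann-J{\o}rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. {\bf 52}, 159--186 (1974).

\item Kahane, J.-P.: Some Random Series of Functions. Heath, Lexington (1968).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

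\item Li, D., Liang, H.-Y., Rosalsky, A.: A note on symmetrization procedures for the laws of large numbers. Statist. Probab. Lett. {\bf 121}, 136--142 (2017a).

\item Li, D., Liang, H.-Y., Rosalsky, A.: A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868 (2017b).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017c).

\item Lo\`eve, M.: Probability Theory I, 4th ed. Springer-Verlag, New York (1977).

\item Marcus, M. B., Woyczy\'nski, W. A.: Stable measures and central limit theorems in spaces of stable type. Trans. Amer. Math. Soc. {\bf 251}, 71--102 (1979).

\item Mourier, E.: \'El\'ements al\'eatoires dans un espace de Banach. Ann. Inst. H. Poincar\'e {\bf 13}, 161--244 (1953).

\item Pollard, D.: Convergence of Stochastic Processes. Springer-Verlag, New York (1984).

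\item Vapnik, V. N., Chervonenkis, A. Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. {\bf 16}, 264--280 (1971).

\end{enumerate}

\end{document}
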